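# Competing with a Prescient Investor

Claude

*Autonomous unpublished manuscript*

## Abstract

A prescient investor knows all future prices and is restrained only by transaction costs. Singer's switching portfolios were designed to track such an investor, but their guarantee deteriorates with the number of trading days, and it leaves open how much of her growth can be secured on-line. We answer this question exactly, for any number $N$ of assets and arbitrary proportional fees. If her fees exceed ours around every cycle of trades, by however little, a simple algorithm secures a constant fraction of her logarithmic gain over a geometric average of the stocks, on every price sequence. The best fraction is given by an explicit convex program. For uniform fees it equals $(a-b)/(a+(N-1)b)$, where $a$ and $b$ are the parts of a trade that we and she keep. When both investors pay the same fees no constant fraction is attainable, and we determine the minimax growth rate instead. For ordinary commissions the algorithm takes constant time per asset per day. The lower bounds hold for all on-line algorithms, even when daily price changes are arbitrarily small.

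## 1 Introduction

We describe a market of $N\ge2$ assets by its daily vectors of price relatives $\mathbf x^1,\dots,\mathbf x^T$. The price of asset $j$ is multiplied by $x_j^t>0$ on day $t$, so one unit invested in it at the start is finally worth $P_j^T=\prod_t x_j^t$. We make no statistical assumptions. An on-line investor trades using past prices only, and we judge its final wealth $W_T$ against a rival who chooses in hindsight.

For Cover [4], and for Blum and Kalai [2] in the presence of commissions, the rival is a constant rebalanced portfolio. Singer [17] argued that in a changing market the right rival is a prescient investor who moves all her money from one asset to another. His algorithms are relatives of the fixed-share update [7]. Against a rival who switches $l$ times in $T$ days, they lose on the order of $l\log(NT/l)$ in logarithmic wealth. Later work refined the priors, treated fees, and enlarged the class of rivals [12, 14, 19]. These bounds also grow with $T$.

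An example shows what such bounds miss. Take cash and one stock, with no fees. The stock quadruples and then falls back, $m$ times in succession, and each rise or fall is spread evenly over $k$ days. The prescient investor earns $4^m$ whatever $k$ is. Every constant rebalanced portfolio earns only $e^{O(m/k)}$, and the switching bound, which charges about $\log k$ per switch, is vacuous for large $k$. Now consider an investor who trades only to keep each holding at least $3/4$ of the other. Theorem 2 below shows that this investor earns at least $(9/4)^{m/7}>1.12^m$ for every $k$.

We determine the best possible guarantee of this kind. Suppose that exchanging asset $i$ for asset $j$ preserves a fraction $a_{ij}$ of the value for us, and a fraction $b_{ij}$ for the prescient investor, whose final wealth is $\mathrm{OPT}^b_T$. Let $\rho,\beta_1,\dots,\beta_N$ be positive and sum to one. We prove that

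$$W_T\ \ge\ \text{const}\cdot(\mathrm{OPT}^b_T)^{\rho}\prod_j (P_j^T)^{\beta_j}$$

can be guaranteed on all markets **if and only if** every directed cycle $C$ of assets satisfies

$$\prod_{j\in C}\Big(1+\frac{\rho}{\beta_j}\Big)\ \le\ \prod_{(i\to j)\in C}\frac{a_{ij}}{b_{ij}} .$$

We then obtain the exact competitive ratio for every pair of fee matrices. For $a=b$ we obtain the exact minimax growth rate as a function of the rival's wealth, her number of visits to each asset, and the final prices. All the upper bounds come from one algorithm, which also retains the guarantee of Singer's fixed-rate algorithm.

The closest earlier results concern two assets. Koolen and de Rooij [11] gave switching bounds that depend on price movements rather than on time. Koolen and Vovk [13] characterized the guarantees available against a single purchase and sale. In the study of automated market makers, Tassy and White [18] and Lee, Tung and Wang [15] computed the growth of a fee-charging liquidity pool, and Fukasawa [6] added external trading costs. With two assets, equal parameters, free trading and continuous prices, our algorithm trades as a constant-product pool does, and the liquidity formula of [15] is the corresponding form of our Lemma 1(b). To our knowledge, the optimal fraction of a prescient investor's growth had not been determined even for two assets.

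Several of our tools are standard. Lower bounds on weights were used for tracking in [8, 16], and no-trade regions are classical [5]. Following the off-line dynamic program, and charging the off-line player more for moving, are familiar from metrical task systems [3, 1]. Our lower bounds use shadow prices [9, 10].

Section 2 fixes the model. Section 3 describes and analyzes the algorithm, and Section 4 constructs markets on which the analysis is tight. Section 5 derives the competitive ratio, Section 6 treats equal fees, and Section 7 concludes.

## 2 Switching regimes and fees

Logarithms are natural. A *fee matrix* $a$ satisfies

$$a_{ii}=1,\qquad 0<a_{ij}\le1,\qquad a_{ij}a_{jk}\le a_{ik}.$$

The last condition says that a direct exchange is no worse than a detour. A commission $c$ on each sale and each purchase gives $a_{ij}=(1-c)^2$ for $i\ne j$.

An investor distributes one unit among the assets, free of charge, before the first day. Let $h_j$ be the value held in asset $j$. On day $t$ it is multiplied by $x_j^t$. Between days the investor chooses amounts $z_{ij}\ge0$ to move from $i$ to $j$, and the holdings become

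$$h_j'=h_j-\sum_k z_{jk}+\sum_i a_{ij}z_{ij}\ \ge\ 0. \tag{1}$$

The wealth $W_T$ is $\sum_jh_j$ after day $T$. Since (1) is linear, a weighted average of investors is again an investor. In particular, averaging a randomized algorithm over its coins gives a deterministic one with logarithmic wealth $\log \mathbb E W_T\ge\mathbb E\log W_T$. We therefore consider only deterministic algorithms.

A *switching regime* $\mathcal Q$ holds a single asset on each day. A *run* is a maximal period in which it holds the same asset, and the *itinerary* $j_1,\dots,j_n$ lists the assets of its runs. We write $n_j$ for the number of runs in asset $j$, so that $\sum_jn_j=n$. The wealth $S_T(\mathcal Q)$ is the product of the price relatives of the assets held, times $a_{ij}$ for each switch from $i$ to $j$.

Under a second fee matrix $b$ we write $S^b_T(\mathcal Q)$, and we set

$$\mathrm{OPT}^b_T=\max_{\mathcal Q}S_T^b(\mathcal Q).$$

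By linearity, a prescient investor who pays the fees $b$ gains nothing by dividing her money, so this is her optimal wealth.

Singer's algorithm with switching rate $\gamma$ guarantees, for every regime,

$$W_T\ \ge\ \frac1N\Big(\frac{\gamma}{N-1}\Big)^{n-1}(1-\gamma)^{T-n}\,S_T(\mathcal Q). \tag{2}$$

## 3 Floor portfolios

Singer's algorithm redistributes a fraction of its wealth every day, which is the source of the factor $(1-\gamma)^{T-n}$. Ours trades only when a holding falls below a floor determined by the other holdings.

The *floor portfolio* has parameters $q_1,\dots,q_N>0$. Throughout the paper we write

$$|q|=\sum_jq_j,\qquad \sigma_j=\frac{q_j}{1+q_j},\qquad r_j=\log\frac1{\sigma_j}=\log\Big(1+\frac1{q_j}\Big).$$

The initial holdings are $h_j=q_j/|q|$. After each day the algorithm takes three steps.

1. It computes
$$v_i=\frac{h_i}{1+q_i},\qquad f_j=\max_{i\ne j}\ a_{ij}\,q_j\,v_i . \tag{3}$$
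If $h_j<f_j$, asset $j$ is a *follower*, and one index $i$ attaining the maximum is chosen as its *leader*. Let $F_i$ be the set of followers of $i$.

2. For each leader $i$ it finds the number $s_i\in(0,1)$ with
$$(1-s_i)h_i=\sum_{j\in F_i}z_{ij},\qquad z_{ij}=\max\Big\{0,\ s_iq_jv_i-\frac{h_j}{a_{ij}}\Big\}. \tag{4}$$

3. It moves $z_{ij}$ from each leader $i$ to each $j\in F_i$.

Equation (4) has a unique solution. As $s_i$ goes from $0$ to $1$, its left side decreases from $h_i$ to $0$. Its right side is continuous and nondecreasing, starts at $0$, and ends positive.

The floors take $O(N^2)$ time in general. They take $O(N)$ time when each fee is the product of a selling fee and a buying fee. Equation (4) is piecewise linear, so repeated median selection solves it in $O(|F_i|)$ time, as in [8, 16]. Ordinary commissions thus require constant time per asset per day.

The idea is that $v$ dominates a scaled copy of the dynamic program of a prescient investor who pays an extra factor $\sigma_j$ on entering asset $j$. Maintaining this property forces the scale to shrink. The next lemma shows that every loss of scale is repaid by a gain in the numbers of shares held.

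**Lemma 1** *Let $h'$ be the holdings after trading and $v_j'=h_j'/(1+q_j)$. Let $s=\min_is_i$, with $s=1$ if there is no leader. Then*

*(a) $v_j'\ge s\,v_j$ and $v_j'\ge s\,a_{ij}\sigma_jv_i$ for all $i\neq j$;*

*(b) $\sum_jq_j\log(h_j'/h_j)\ge\log(1/s)$;*

*(c) $s\ge(1+\min_iq_i)/(1+|q|)$.*

**Proof** We first check that no leader is a follower. If $i$ leads $j$ and $k$ leads $i$, then

$$v_j<a_{ij}\sigma_jv_i<a_{ij}\sigma_ja_{ki}v_k\le a_{kj}\sigma_jv_k .$$

For $k=j$ this is impossible, and for $k\ne j$ it contradicts the choice of $i$. Hence a leader ends with $h_i'=s_ih_i$, its followers end with $h_j'=\max\{h_j,s_if_j\}$, and all other holdings are unchanged. In every case $h_j'\ge s\max\{h_j,f_j\}$. Dividing by $1+q_j$ gives (a).

Fix a leader $i$. If $z_{ij}>0$, then $h_j'=s_ia_{ij}q_jv_i$ and $h_j'-h_j=a_{ij}z_{ij}$. Therefore

$$q_j\log\frac{h_j'}{h_j}\ \ge\ q_j\,\frac{h_j'-h_j}{h_j'}\ =\ \frac{z_{ij}}{s_iv_i}.$$

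This also holds when $z_{ij}=0$. By (4),

$$\sum_{j\in F_i}\frac{z_{ij}}{s_iv_i}=(1+q_i)\Big(\frac1{s_i}-1\Big)\ \ge\ (1+q_i)\log\frac1{s_i}. \tag{5}$$

The leader's own term in (b) is $-q_i\log(1/s_i)$. So the leader and its followers together contribute at least $\log(1/s_i)\ge 0$, and summing over the leaders gives (b).

Finally, $z_{ij}\le s_iq_jv_i$, so the equality in (5) gives $(1+q_i)(1/s_i-1)\le|q|-q_i$. This rearranges to $s_i\ge(1+q_i)/(1+|q|)$, which proves (c). ∎

We can now state the competitiveness bound. The number of trading days does not appear in it.

**Theorem 2** *For every fee matrix, every market and every regime $\mathcal Q$, the floor portfolio satisfies*

$$(1+|q|)\log W_T\ \ge\ \log S_T(\mathcal Q)-\sum_jn_jr_j+\sum_jq_j\log P_j^T. \tag{6}$$

*If all the parameters equal $\bar q$, it also satisfies (2) with $\gamma=(N-1)\bar q/(1+N\bar q)$.*

**Proof** Let $Z$ be the product of the numbers $s$ over the $T-1$ trading opportunities, and let $k$ be the last asset of $\mathcal Q$. Initially $v_j=\sigma_j/|q|$, and day $t$ multiplies $v_j$ by $x_j^t$. Applying Lemma 1(a) along $\mathcal Q$, we find that after day $T$

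$$\frac{h_k}{1+q_k}\ \ge\ \frac{Z}{|q|}\,S_T(\mathcal Q)\prod_j\sigma_j^{n_j}. \tag{7}$$

The number of shares $h_j/P_j^t$ changes only through trading, so Lemma 1(b) gives

$$\sum_jq_j\log\frac{h_j}{P_j^T}\ \ge\ \sum_jq_j\log\frac{q_j}{|q|}-\log Z .$$

Add the logarithm of (7). The terms in $Z$ cancel. With $B$ denoting the right side of (6), we obtain

$$\log\frac{h_k}{1+q_k}+\sum_jq_j\log\frac{h_j}{q_j}\ \ge\ B-(1+|q|)\log|q| .$$

Let $u_k=1+q_k$, and $u_j=q_j$ for $j\ne k$. The left side equals $\sum_ju_j\log(h_j/u_j)+q_kr_k$. By Jensen's inequality and $q_kr_k\le1$, it is at most

$$(1+|q|)\log\frac{W_T}{1+|q|}+1 .$$

Since $(1+|q|)\log(1+1/|q|)\ge1$, inequality (6) follows.

For equal parameters we have $1-\gamma=(1+\bar q)/(1+N\bar q)$ and $\sigma_j=\gamma/((N-1)(1-\gamma))$. Lemma 1(c) gives $Z\ge(1-\gamma)^{T-1}$. Substituting into (7) and using $W_T\ge h_k$ gives (2). ∎

To compare the two guarantees, rewrite (6) as

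$$\log\frac{S_T(\mathcal Q)}{W_T}\ \le\ \sum_j\Big[n_j\log\Big(1+\frac1{q_j}\Big)+q_j\log\frac{W_T}{P_j^T}\Big].$$

The first term is the usual charge per switch. The usual charge per day has been replaced by a charge on the amount by which the algorithm finally outperforms each stock. The example of the introduction is the case $q_1=q_2=3$, $n=2m$. The proof treats each trading opportunity separately, so it also applies when the fee matrix changes from day to day.

## 4 Hard markets

We now show that no algorithm improves on (6) by a constant per switch. This holds for every $q$ and every itinerary.

**Lemma 3** *Fix $a$, $q$ and $\varepsilon,\eta>0$, and let $n$ be sufficiently large. For every itinerary $j_1,\dots,j_n$ and every on-line algorithm there are a market with all price relatives in $[e^{-\eta},e^\eta]$ and a regime $\mathcal Q$ with this itinerary such that*

$$\log W_T\le\varepsilon n,$$

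$$\Big|\log P_j^T+\frac{n_j}{q_j(1+q_j)}\Big|\le\varepsilon n\quad\text{for all }j,$$

$$\Big|\log S_T(\mathcal Q)-\sum_jn_j\Big(r_j+\frac1{1+q_j}\Big)\Big|\le\varepsilon n .$$

**Proof** We build a random market in which these inequalities hold with positive probability.

*Shadow prices.* The prices will be $P_k=M_k/\mu_k$, where $M$ is a positive vector martingale and $\mu$ satisfies

$$a_{kk'}\mu_{k'}\le\mu_k,\qquad 1\le\mu_k\le A\qquad\text{for all }k,k', \tag{8}$$

with $A=1/\min_{i,j}a_{ij}$. The vectors $\mu^i$ defined by $\mu^i_k=1/a_{ik}$ satisfy (8), because $a_{ik}a_{kk'}\le a_{ik'}$. So do their convex combinations. We start with $M=\mu=\mu^{j_1}$, and nothing moves on the first day.

*Phases.* Fix a rational $p$ with $0<p<\min_k\sigma_k$, to be chosen below. There is one phase for each consecutive pair $(i,j)$ of the itinerary. It starts with $\mu=\mu^i$, consists of independent steps of the following two kinds, and ends with its first turn.

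| Step | Probability | Factor on $M_i$ | Factor on $M_j$ | New $\mu$ |
|---|---|---|---|---|
| quiet | $1-p$ | $\dfrac{1-p\sigma_i}{1-p}$ | $\dfrac{1-p/\sigma_j}{1-p}$ | $\mu^i$ |
| turn | $p$ | $\sigma_i$ | $1/\sigma_j$ | $\mu^j$ |

Both factors have mean one. The other coordinates of $M$ do not change.

Each step is spread over many days. Let $M^0$ and $M^1$ be its quiet and turning outcomes, and choose an integer $L$ such that $pL$ is an integer. Let $\theta$ be a symmetric random walk with daily increments $\pm1/L$, started at $p$ and stopped at $0$ or $1$. It stops almost surely, and stops at $1$ with probability $p$. During the step put

$$M=(1-\theta)M^0+\theta M^1,\qquad \mu=\mu^i+\frac{\max\{0,\theta-p\}}{1-p}\,(\mu^j-\mu^i).$$

Then $M$ is a martingale from day to day, and (8) always holds. For large $L$ all price relatives lie in $[e^{-\eta},e^\eta]$. Let $T$ be the day on which the last phase ends.

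*The algorithm.* By (1) and (8), trading cannot increase $\sum_k\mu_kh_k$. Over one day, $\mu_kh_k$ is multiplied by the same factor as $M_k$. Hence $\sum_k\mu_kh_k$ is a nonnegative supermartingale that starts at most at $A$ and dominates the wealth. Optional stopping gives $\mathbb EW_T\le A$. So $\log W_T>\varepsilon n$ has probability at most $Ae^{-\varepsilon n}$.

*The regime.* In phase $(i,j)$, let $\mathcal Q$ hold $i$ during the quiet steps and switch to $j$ just before the turn. It pays the factor $a_{ij}$. The turn multiplies $P_j$ by $1/(\sigma_ja_{ij})$, because $\mu_j$ drops from $1/a_{ij}$ to $1$. So the switch and the turn together multiply its wealth by $e^{r_j}$.

The number of quiet steps in a phase is geometric with mean $(1-p)/p$. As $p\to0$,

$$U_i:=\frac{1-p}{p}\log\frac{1-p\sigma_i}{1-p}\to\frac1{1+q_i},\qquad V_j:=\frac{1-p}{p}\log\frac{1-p/\sigma_j}{1-p}\to-\frac1{q_j}.$$

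Choose $p$ so that all these numbers are within $\varepsilon/4$ of their limits. In phase $(i,j)$, the expected increments of $\log M_i$, $\log M_j$ and $\log S(\mathcal Q)$ are $U_i-r_i$, $V_j+r_j$ and $U_i+r_j$. Each asset $j$ is the source of $n_j$ or $n_j-1$ phases, and the target of $n_j$ or $n_j-1$ phases. Since $\mu$ is bounded,

$$\mathbb E\log P_j^T=n_j(U_j+V_j)+O(1),\qquad \mathbb E\log S_T(\mathcal Q)=\sum_jn_j(U_j+r_j)+O(1).$$

These expectations are within $\varepsilon n/2+O(1)$ of the values in the lemma. The phases are independent, so each of the $N+1$ variables has variance $O(n)$. All the implied constants are independent of the itinerary and the algorithm. By Chebyshev's inequality, all the claimed inequalities hold together with probability $1-O(1/n)$. ∎

We will also need to *steer* a market to prescribed final log-prices $y_j$. To do so we append $L'$ days with $\log x_j=(y_j-\log P_j^T)/L'$. Trading never increases wealth, so these days raise the logarithmic wealth of any algorithm by at most $\max_j(y_j-\log P_j^T)$. A regime that keeps its last asset $k$ gains exactly $y_k-\log P_k^T$. Since $L'$ may be large, every lower bound below holds for markets with arbitrarily small daily price changes.

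## 5 The optimal competitive ratio

Now let the prescient investor pay the fees $b$. A *cycle* is a cyclically ordered list of two or more distinct assets. Her *handicap* on a cycle $C$ is

$$D(C)=\sum_{(i\to j)\in C}d_{ij},\qquad d_{ij}=\log\frac{a_{ij}}{b_{ij}}.$$

**Theorem 4** *Let $\rho,\beta_1,\dots,\beta_N>0$ sum to one. There are an on-line algorithm and a constant $K$ such that*

$$\log W_T\ \ge\ \rho\log\mathrm{OPT}^b_T+\sum_j\beta_j\log P_j^T-K \tag{9}$$

*on all markets if and only if*

$$\sum_{j\in C}\log\Big(1+\frac\rho{\beta_j}\Big)\le D(C)\quad\text{for every cycle }C. \tag{10}$$

*In that case the floor portfolio with $q_j=\beta_j/\rho$ achieves (9).*

**Proof** With this $q$ we have $\rho=1/(1+|q|)$, and (10) says that $\sum_{j\in C}r_j\le D(C)$.

Assume (10). For every regime,

$$\log S^b_T(\mathcal Q)-\Big(\log S_T(\mathcal Q)-\sum_jn_jr_j\Big)=r_{j_1}+\sum_{\text{switches }i\to j}(r_j-d_{ij}).$$

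The switches can be partitioned into cycles and a path with at most $N-1$ edges. Each cycle contributes at most zero, so the right side is bounded above by a constant depending only on $a,b,q$. Applying (6) to the optimal regime and multiplying by $\rho$ gives (9).

Conversely, suppose that $\Delta=\sum_{j\in C}r_j-D(C)>0$ for some $C$. Apply Lemma 3 to the itinerary that goes around $C$ a total of $m$ times, so that $n=m|C|$. We have $\log\mathrm{OPT}^b_T\ge\log S_T(\mathcal Q)-mD(C)-O(1)$. When we add $\sum_jq_j\log P_j^T$, the terms $n_j/(1+q_j)$ cancel, and

$$\log\mathrm{OPT}^b_T+\sum_jq_j\log P_j^T-(1+|q|)\log W_T\ \ge\ m\Delta-2(1+|q|)\varepsilon n-O(1).$$

For small $\varepsilon$ the right side tends to infinity with $m$, contradicting (9). ∎

Inequality (9) measures both investors against a geometric average of the stocks. To obtain a single number that does not depend on the choice of average, call a market *closed* if $P_j^T=1$ for all $j$. On a closed market all profit comes from trading. An algorithm is *$\rho$-competitive* if $\log W_T\ge\rho\log\mathrm{OPT}^b_T-K$ on all closed markets, for some constant $K$.

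**Theorem 5** *If $D(C)\le0$ for some cycle, no algorithm is $\rho$-competitive for any $\rho>0$. Otherwise the largest competitive ratio is $\rho^\star=1/(1+\kappa)$, where*

$$\kappa=\min\Big\{\sum_j\frac1{e^{r_j}-1}\ :\ r_j>0,\ \ \sum_{j\in C}r_j\le D(C)\text{ for every cycle }C\Big\}. \tag{11}$$

*It is attained by the floor portfolio with $q_j=1/(e^{r_j}-1)$ at the minimizer. On all markets, closed or not, this portfolio satisfies (9) with $\rho=\rho^\star$ and $\beta_j=\rho^\star q_j$.*

**Proof** Suppose first that all handicaps are positive. The feasible set of (11) is nonempty and bounded, and the objective tends to infinity as any $r_j\to0$. So a minimizer exists, and Theorem 4 gives the stated guarantees.

Both impossibility statements follow from one claim. Suppose that we have parameters $q$, a nonempty set $J$ of assets, and weights $\lambda_C\ge0$ on the cycles inside $J$ such that

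$$\sum_{C\ni j}\lambda_C=q_j(1+q_j)\ \text{ for }j\in J,\qquad D(C)\le\sum_{j\in C}r_j\ \text{ whenever }\lambda_C>0. \tag{12}$$

We claim that no competitive ratio exceeds $1/(1+\sum_{j\in J}q_j)$.

Form an itinerary by going around each cycle $\lfloor m\lambda_C\rfloor$ times, one cycle after another, merging equal neighbors at the junctions. Then $n_j=mq_j(1+q_j)+O(1)$ on $J$, and $n_j=0$ elsewhere. By (12), the sum of $d_{ij}$ over its switches is at most $\sum_jn_jr_j+O(1)$. For large $m$, Lemma 3 gives a market on which, up to errors $O(\varepsilon m)$,

$$\log W_T\le0,\qquad \log S^b_T(\mathcal Q)\ge m\sum_{j\in J}q_j,\qquad \log P_j^T=\begin{cases}-m,&j\in J,\\ 0,&j\notin J.\end{cases}$$

The implied constants do not depend on $\varepsilon$. Steer all prices back to $1$. Up to the same errors, the algorithm gains at most $m$, and the regime gains $m$ because its last asset is in $J$. On the resulting closed market,

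$$\log W\le m+O(\varepsilon m),\qquad\log\mathrm{OPT}^b\ge m\Big(1+\sum_{j\in J}q_j\Big)-O(\varepsilon m).$$

Letting $m\to\infty$ and then $\varepsilon\to0$ proves the claim.

If all handicaps are positive, take $q$ from the minimizer of (11). The derivative of the objective with respect to $r_j$ is $-q_j(1+q_j)$, and the constraints are linear. The Karush–Kuhn–Tucker conditions therefore give multipliers $\lambda_C\ge0$, supported on the tight cycles, that satisfy (12) with $J$ the set of all assets. The claim bounds every ratio by $1/(1+\kappa)$.

If $D(C)\le0$ for some cycle, let $J$ be its set of assets, let all parameters equal $\bar q$, and give this cycle alone the weight $\bar q(1+\bar q)$. Then (12) holds, so every ratio is at most $1/(1+2\bar q)$. Now let $\bar q\to\infty$. ∎

The cycle constraints say that the edge lengths $d_{ij}-r_j$ admit no negative cycle. Equivalently, there are potentials $\phi_j$ with $r_j\le d_{ij}+\phi_i-\phi_j$ for all $i\ne j$. So (11) is a convex program with $2N$ variables and $O(N^2)$ linear constraints.

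Two cases have closed forms. If $a_{ij}=a$ and $b_{ij}=b<a$ for all $i\neq j$, then symmetry and convexity give $r_j=\log(a/b)$, and

$$\rho^\star=\frac{a-b}{a+(N-1)b}.$$

For two assets with round-trip handicap $D>0$, the minimizer is $r_1=r_2=D/2$, and $\rho^\star=\tanh(D/4)$.

## 6 Equal fees

When both investors pay the same fees, Theorem 5 rules out a constant ratio. The prescient investor can make many trades, each of which barely covers its fee. What an on-line investor can secure then depends on how many trades her profit required.

Say that a market has *profile* $(y_0,\mathbf y,\mathbf n)$ if $\log P_j^T=y_j$ for all $j$, and some regime with run counts $\mathbf n=(n_1,\dots,n_N)$ has $\log S_T(\mathcal Q)\ge y_0$. Optimizing (6) suggests the value

$$\Lambda(y_0,\mathbf y,\mathbf n)=\sup_{q}\ \frac{y_0-\sum_jn_j\log(1+1/q_j)+\sum_jq_jy_j}{1+|q|}. \tag{13}$$

Multiplying the profile by $m$ multiplies $\Lambda$ by $m$. Letting one $q_j$ tend to infinity shows that $\Lambda\ge\max_{j\ge1}y_j$. The next theorem shows that $\Lambda$ is the minimax growth rate for every fee matrix, and that the profile need not be known in advance.

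**Theorem 6**

*(a) There is a single on-line algorithm that, on every market and for each of its profiles, satisfies*

$$\log W_T\ \ge\ \Lambda(y_0,\mathbf y,\mathbf n)-(2N+2)\log\big(2+n+n\log(1+NG)\big)-3,$$

*where $G=\max\{0,\ y_0-\min_{j\ge1}y_j\}$.*

*(b) Let $\mathbf n$ be the run counts of an itinerary whose first and last assets differ, and let $y_0,\mathbf y$ be arbitrary. For every $\varepsilon>0$, all large $m$ and every on-line algorithm, there is a market with profile $(my_0,m\mathbf y,m\mathbf n)$ on which*

$$\log W_T\le m\big(\Lambda(y_0,\mathbf y,\mathbf n)+\varepsilon\big).$$

**Proof** (a) Divide half of the initial wealth equally among the assets and never trade it. For each tuple of positive integers $(k_0,\dots,k_N)$, run the floor portfolio with $r_j=k_j/k_0$ on a separate account of size $\frac12\prod_{j=0}^N\frac1{k_j(k_j+1)}$. These accounts use the other half.

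If $\Lambda=\max_{j\ge1}y_j$, the first half gives $\log W_T\ge\Lambda-\log(2N)$, which suffices. Otherwise take any $w$ with $\max_{j\ge1}y_j<w<\Lambda$. By (13), some $q$ satisfies

$$\sum_j\big[n_jr_j+q_j(w-y_j)\big]\le y_0-w. \tag{14}$$

All terms on the left are nonnegative, so $w\le y_0$ and $0<w-y_j\le G$.

Let $R=\log(1+NG)$. First replace each $r_j$ by $\min\{r_j,R\}$. Every altered $q_j$ becomes $1/(NG)$, so the left side of (14) grows by at most $1$. Then round each $r_j$ up to a multiple of $1/n$. This does not increase $q_j$, so the left side again grows by at most $1$.

By Theorem 2, the floor portfolio with the resulting parameters multiplies its capital by at least $e^{w-2}$. It has an account with $k_0=n$ and $k_j\le nR+1$, whose size is at least $\frac12(2+n+nR)^{-(2N+2)}$. Letting $w\uparrow\Lambda$ proves (a).

(b) Put $w=\Lambda+\varepsilon/2$ and $J=\{j:n_j>0\}$. For $j\in J$ define $q_j>0$ by

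$$\frac{n_j}{q_j(1+q_j)}=w-y_j .$$

Use these values in (13), and let the other parameters tend to zero. This gives

$$y_0-\sum_{j\in J}n_jr_j+\sum_{j\in J}q_jy_j\ \le\ \Big(1+\sum_{j\in J}q_j\Big)w-\frac\varepsilon2,$$

which rearranges to

$$y_0+\frac\varepsilon2\ \le\ w+\sum_{j\in J}n_j\Big(r_j+\frac1{1+q_j}\Big). \tag{15}$$

Apply Lemma 3 to $m$ repetitions of the itinerary, with any positive parameters outside $J$. Choose its accuracy so that all errors are at most $\varepsilon m/4$. Then steer the log-prices to $m\mathbf y$.

Each shift $my_j-\log P_j^T$ is at most $mw+\varepsilon m/4$, and for $j\in J$ it is at least $mw-\varepsilon m/4$. So the algorithm ends with logarithmic wealth at most $mw+\varepsilon m/2=m(\Lambda+\varepsilon)$. By (15), the regime ends with logarithmic wealth at least $my_0$. ∎

The theorem has a simple form in terms of the rival's profit per run. Suppose that a regime with $n$ runs beats the geometric mean of the stocks by a factor $e^{gn}$ after fees, where $g>0$. By (6), a floor portfolio with equal parameters beats that mean by a factor of at least $e^{nf(g)}$, where

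$$f(g)=\max_{r>0}\ (g-r)\,\frac{e^r-1}{e^r+N-1}.$$

No algorithm guarantees a larger rate. To see this, apply part (b) to the itinerary $1,\dots,N$ with $\mathbf y=\mathbf 0$ and $y_0=gN$. Since $\log(1+1/q)$ is convex, equal parameters are optimal in (13), and $\Lambda=Nf(g)$.

For fixed $N$,

$$f(g)\sim\frac{g^2}{4N}\quad(g\to0),\qquad f(g)=g-\log(Ng)-1+o(1)\quad(g\to\infty).$$

Thus small profits can be captured only to second order. For large profits the loss per switch is $\log(eNg)+o(1)$. This is the familiar $\log(eNT/l)$, with the logarithmic gain between switches in place of the number of days between switches.

## 7 Conclusions

We determined how much of a prescient investor's growth can be secured on-line under proportional transaction costs. Not knowing the future costs a surcharge $\log(1+1/q_j)$ on each entry into asset $j$, together with $q_j$ times our final logarithmic lead over that asset. The floor portfolio achieves this trade-off on every market, and no algorithm improves on it by a constant per switch along any itinerary. The cycle criterion, the competitive ratio and the minimax growth rate all follow from these two facts.

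Several questions remain. The floor portfolio is efficient for given parameters, but Theorem 6(a) uses an infinite mixture, and we do not know how to adapt to all $N$ parameters efficiently. Our lower bounds identify the growth rate and leave the lower-order terms open. The results are worst-case statements, and we have not tested the algorithm on market data. Finally, the proofs rely on fees being proportional. Market impact and capital gains taxes, both raised in [17], make the cost of a trade depend on its size or on the investor's history, and the optimal ratio in those models is open.
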